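# Smoothed Analysis of Local Search for Vector Scheduling and Other Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many local search heuristics minimize the largest of several loads. Rohwedder, Safari and Vredeveld showed that one of them, $k$-swap on identical machines, has polynomial smoothed complexity for constant $k$. In this paper, we address the general problem in which $n$ jobs are assigned to $m$ machines, each machine has $d$ linear loads, and an iteration may change any $k$ assignment variables. We assume that every coefficient is either zero or drawn from a density on $[-1,1]$ bounded by $\phi\ge1$, and that the coefficients of the same machine are independent. We show that the expected number of iterations, for the worst initial solution and pivot rule, is at most $m\cdot\phi\cdot(2nd)^{O(k\log^* d)}$. For constant $k$, this is polynomial up to the iterated logarithm in the exponent. The bound applies to vector scheduling on identical, related and unrelated machines, to min-max and min-max regret optimization over independently perturbed scenarios, and to discrepancy minimization. We also show that independence cannot be dropped: when the loads of a machine share their coefficients, there can be improving sequences of $2^{\Omega(n^{1/4})}$ 3-swaps with high probability, even for constant $\phi$.

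## 1 Introduction

Iterative improvement starts from some solution and moves to a better neighbor for as long as one exists. For many problems it stops quickly in practice, although it can need exponentially many iterations. Explaining this behavior is a central task in the theory of local search [1].

In this paper, we consider *min-max* objectives, in which the cost of a solution is the largest of many linear functions. The basic example is the makespan on parallel machines. In *vector scheduling* [7], jobs consume $d$ resources, and the cost is the largest load of any resource on any machine. In *robust optimization* [14], a tour, tree or other structure is evaluated under $d$ cost scenarios, and the worst one counts.

For the makespan on identical machines, Brucker et al. [4] showed that a local optimum with respect to moving a single job can be reached in $O(n^2)$ iterations. Rohwedder, Safari and Vredeveld [19] studied the *$k$-swap* neighborhood, which exchanges up to $k$ jobs between two machines, and found exponentially long improving sequences for $k\ge3$.

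*Smoothed analysis*, due to Spielman and Teng [22], asks whether such examples survive random noise. We use the one-step model of Beier and Vöcking [3], in which the input numbers are drawn from adversarial densities bounded by $\phi$. In this model, Rohwedder, Safari and Vredeveld [20] bounded the expected number of $k$-swaps on identical machines by $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$. Earlier smoothed results in scheduling concern the convergence of single-job moves [5] and the quality of local optima [6].

For objectives that are linear in the perturbed numbers, much more is known. There are polynomial bounds for 2-opt [10] and a general framework by Giannakopoulos et al. [13]. For the flip neighborhood of Max-Cut, there are polynomial bounds on graphs of logarithmic degree [9] and on complete graphs [2]. On arbitrary graphs, Etscheid and Röglin [11] obtained $\phi\, n^{O(\log n)}$, and Chen et al. [8] obtained $\phi\, n^{O(\sqrt{\log n})}$. On the other hand, flipping three vertices at a time has superpolynomial smoothed complexity [16].

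A min-max objective poses a different difficulty. When the largest load passes from one machine or resource to another, the improvement depends on the whole solution, and it can be tiny despite the noise. The analysis in [20] deals with this by using that each machine has one load and that a move transfers load between two machines. With $d$ resources, a load may be altered by about $d$ moves before it is the largest again. A union bound over these moves puts $d$ into the exponent.

We show that an exponent of $O(k\log^* d)$ suffices. Suppose that each coefficient is zero or has a density on $[-1,1]$ bounded by $\phi$, and that the coefficients of each machine are independent. Then, for every neighborhood that changes at most $k$ binary variables, the expected length of the longest improving sequence is at most
$$m\cdot\phi\cdot(2nd)^{O(k\log^* d)}$$
(Theorem 3.8). The pattern of zeros, the machine speeds, the side constraints and the dependence between different machines are all arbitrary. The constant in the exponent is very large, so the bound of [20] remains better in its own setting. We do not know whether the factor $\log^* d$ can be removed. In Section 4, we show that the bound fails without the independence assumption.

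Our proof starts from the idea of [9, 11] of comparing two steps in order to cancel the variables that did not change between them. Those analyses take a union bound over a single stretch of the execution. We instead add up contributions from all time scales, using a conditional first moment argument and an entropy argument. The latter is in the spirit of the information transfer method of Pătraşcu and Demaine [17]. We also use a property specific to min-max objectives: between two moments at which the same load is the largest, that load decreases by exactly as much as the objective. This lets us use the objective value as a clock and apply a variant of a lemma of Goemans on geometric sequences of subset sums (see [18]).

## 2 Preliminaries and Notation

There are $n$ jobs, $m$ machines and $d$ resources. A solution is a matrix $x\in\{0,1\}^{m\times n}$, where $x_{ij}=1$ means that job $j$ is on machine $i$. The *load* of resource $r$ on machine $i$ is
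$$L_{ir}(x)=\frac{1}{s_{ir}}\Big(c_{ir}+\sum_{j=1}^n p_{irj}\,x_{ij}\Big),$$
and the *makespan* is $C_{\max}(x)=\max_{i,r}L_{ir}(x)$. A load is *critical* if it equals the makespan. The speeds $s_{ir}>0$ and the offsets $c_{ir}\in\mathbb R$ are arbitrary and may depend on the coefficients $p_{irj}$.

A *move* changes at most $k$ entries of $x$. As in [20], it is *improving* if it lowers the makespan, or if it preserves the makespan and lowers the number of critical loads. We let $T$ denote the length of the longest sequence of improving moves. We allow all matrices $x$, so a bound on $T$ holds for every set of feasible solutions, every initial solution and every pivot rule.

An adversary sets any of the coefficients $p_{irj}$ to zero. For each of the others, it specifies a density $[-1,1]\to[0,\phi]$, where $\phi\ge1$. For each machine $i$, the coefficients $(p_{irj})_{r,j}$ are independent. Coefficients of different machines may depend on each other in any way.

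The model includes the following problems.

- *Vector scheduling.* On identical and related machines, $p_{irj}=p_{rj}$. On unrelated machines, all coefficients are drawn separately. Reassigning $k$ jobs, among any number of machines, changes at most $2k$ entries.
- *Min-max optimization.* Take $m=1$, let $x$ be the incidence vector of a feasible set, and let the resources be the scenarios. For min-max regret, $-c_{1r}$ is the optimal cost in scenario $r$.
- *Discrepancy.* To minimize $\|A(2y-\mathbf 1)\|_\infty$ over $y\in\{0,1\}^n$, take two machines with coefficients $A$ and $-A$, and let both rows of $x$ equal $y$.

Logarithms are binary. We write $\log^* d$ for the iterated logarithm, taken to be at least $1$. We set $N=2nd$, and we let $K=2^\nu$ be the smallest power of two with $K\ge4d$. Thus $\nu=O(\log N)$. All hidden constants are absolute. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$.

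## 3 Smoothed Analysis

Following [20], we first bound $T$ in terms of a quantity $\delta_{\min}$, and then show that $\delta_{\min}$ is unlikely to be small. Here, $\delta_{\min}$ measures the progress of a machine over $K$ occasions on which it is critical. We fix a machine and omit its index. Let $p_r\in\mathbb R^n$ be the coefficient vector of resource $r$, and let $V_r$ be the set of its random entries.

A *trace* is a sequence $(r_t,y_t)_{t=1}^K$ of resources $r_t$ and vectors $y_t\in\{0,1\}^n$ with $\sum_t\|\Delta_t\|_1\le2kK$, where $\Delta_1=0$ and $\Delta_t=y_t-y_{t-1}$. It is *descending* if the numbers $z_t=L_{r_t}(y_t)$ are non-increasing, and $z_t>z_{t'}$ whenever $t<t'$ and $r_t=r_{t'}$.

We split the occurrences of each resource into short pieces. A *block* is an interval obtained from $\{1,\dots,K\}$ by repeated halving. For each resource $r$, consider the maximal blocks containing at most $4\nu$ occurrences of $r$. The occurrences of $r$ in such a block, if any, form a *chain*.

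If $r$ occurs $n_r$ times, then at most $\nu\cdot n_r/(4\nu)$ blocks contain more than $4\nu$ of its occurrences. Hence, $r$ has at most $1+n_r/4$ chains, and there are at most $d+K/4\le K/2$ chains in total.

An *arc* $\alpha=(t,t')$ consists of two consecutive members $t<t'$ of a chain. There are between $K/2$ and $K$ arcs. If the chain belongs to resource $r$, the *vector* $v_\alpha\in\{0,\pm1\}^n$ is $y_t-y_{t'}$ with the entries outside $V_r$ set to zero. The *spread* of a trace is the maximum of $|p_r\cdot v_\alpha|$ over its arcs. Linear-algebraic statements about arcs refer to their vectors.

For a chain $c$ and an interval $I$ of indices, let $S_c(I)$ be the span of the arcs of $c$ with both ends in $I$. The *rank* of the trace is $\sum_c\dim S_c(\{1,\dots,K\})$. A *hierarchy* is a binary tree, not necessarily balanced, obtained by recursively cutting $\{1,\dots,K\}$ into two intervals until singletons remain. Its *overlap* is
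$$\sum_{I}\sum_c\dim\big(S_c(I_1)\cap S_c(I_2)\big),$$
where $I$ ranges over the internal nodes and $I_1,I_2$ are the children of $I$. The *value* of a hierarchy is its overlap plus the rank of the trace.

We will show that every descending trace has a hierarchy of value $\Omega(K/\log^* d)$, and that a trace of small spread is unlikely to have one. First, we give two ways of bounding the value from below. Given a set $\mathcal S$ of arcs, call $\alpha\in\mathcal S$ *fresh in $\mathcal S$* if it is not spanned by the other arcs of $\mathcal S$ that belong to its chain and lie in the smallest node containing $\alpha$.

**Observation 3.1.** *The value of a hierarchy is at least*

*(a) the number of arcs that are fresh in $\mathcal S$, for any set $\mathcal S$;*

*(b) the sum of $\dim S_c(I)$ over any collection of pairs $(c,I)$ in which the nodes paired with the same chain are disjoint.*

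*Proof.* Fix a chain, and let $S(I)$ be the span of its arcs from $\mathcal S$ in $I$. At most one of its arcs joins the two children of $I$. Hence,
$$\dim S(I)-\dim S(I_1)-\dim S(I_2)+\dim\big(S(I_1)\cap S(I_2)\big)$$
is $1$ if there is such an arc and it is fresh in $\mathcal S$, and is $0$ otherwise. Summing over nodes and chains, and using $S(I)\subseteq S_c(I)$, gives (a). When $\mathcal S$ consists of all arcs, the fresh arcs of $c$ in a node $I$ span $S_c(I)$. This gives (b). ∎

Next, we show that vectors on which a linear function grows quickly are mostly independent.

**Lemma 3.2.** *Let $v_1,\dots,v_h\in\{0,\pm1\}^n$ and $p\in\mathbb R^n$ be such that all $g_q=p\cdot v_q$ are positive, and let $R>1$. Then at most $h\log h/(2\log R)$ indices $q$ satisfy both*
$$v_q\in\operatorname{span}(v_1,\dots,v_{q-1})\qquad\text{and}\qquad g_q\ge R\,(g_1+\dots+g_{q-1}).$$

*Proof.* Let $\Gamma_q$ be the lattice of all $\xi\in\mathbb Z^h$ that are supported on the first $q$ coordinates and satisfy $\sum_j\xi_jv_j=0$. The zero lattice has determinant $1$. If $v_q$ is not spanned by its predecessors, then $\Gamma_q=\Gamma_{q-1}$. Otherwise, $\Gamma_q=\Gamma_{q-1}+\mathbb Z\xi$ for some $\xi$ with $\xi_q\ne0$. The determinant is then multiplied by the distance from $\xi$ to the span of $\Gamma_{q-1}$.

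This distance is at least $|\xi_q|\ge1$. Moreover, $g=(g_1,\dots,g_{q-1},0,\dots,0)$ is orthogonal to $\Gamma_{q-1}$, so the distance is also at least $|\xi\cdot g|/\|g\|_2=|\xi_q|\,g_q/\|g\|_2$. For the indices in the statement, this is at least $R$.

Finally, $\Gamma_h$ is the integer kernel of a matrix $M$ with at most $h$ independent rows from $\{0,\pm1\}^h$. Such a kernel has determinant at most $\sqrt{\det MM^{\top}}$ (see [21, Chapter I]), which is at most $h^{h/2}$ by Hadamard's inequality. Taking logarithms proves the lemma. ∎

We now construct the hierarchy.

**Lemma 3.3.** *There is a constant $c_0>0$ such that every descending trace has a hierarchy of value at least $c_0K/\log^* d$.*

*Proof.* Let $F$ be the largest value of a hierarchy. Place index $t$ at the point $\tau_t=-z_t$ of the real line. An arc $\alpha=(t,t')$ of resource $r$ then has *length*
$$g_\alpha=\tau_{t'}-\tau_t=p_r\cdot v_\alpha/s_r>0.$$
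Every interval of the line determines an interval of indices. Therefore, every laminar family of intervals of the line can be extended to a hierarchy.

*Selecting arcs.* A *cell of height* $h\in\mathbb Z$ is an interval $[\theta+u2^h,\theta+(u+1)2^h)$ with $u\in\mathbb Z$. Draw $\theta$ uniformly from $[\tau_1-2^{h_0},\tau_1]$, where $h_0$ is an integer with $2^{h_0}>4(\tau_K-\tau_1)$. Let $D(\alpha)$ be the smallest cell containing both ends of $\alpha$, and let $h(\alpha)$ be its height. Call $\alpha$ *tight* if $2^{h(\alpha)}\le4g_\alpha$. The cells whose length lies in $(2g_\alpha,4g_\alpha]$ separate the ends of $\alpha$ with probability less than $1/2$. Hence, we can fix $\theta$ such that at least $K/4$ arcs are tight.

Each arc $\alpha$ has one end in each half of $D(\alpha)$, so different arcs of a chain have different cells. We say that $\beta$ is *below* $\alpha$ if they belong to the same chain and $D(\beta)\subsetneq D(\alpha)$. This relation makes the arcs a forest.

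Let $\mathcal D$ be a hierarchy extending the family of all cells. The smallest node of $\mathcal D$ containing $\alpha$ is the one given by $D(\alpha)$. Thus, with respect to $\mathcal D$, an arc of a set $\mathcal S$ is fresh exactly when it is not spanned by the arcs of $\mathcal S$ below it.

By Observation 3.1, the forest has at most $F$ leaves, and therefore at most $F$ arcs with several children. For every other arc $\alpha$, all arcs below $\alpha$ lie in the same half of $D(\alpha)$. By symmetry, assume that this is the left half for at least as many tight arcs as it is the right half. Let $\mathcal S$ be the set of these tight arcs. Then
$$|\mathcal S|\ge K/8-F.\tag{1}$$

From now on, we work in the forest induced on $\mathcal S$. Again, all but at most $2F$ of its arcs have exactly one child. For an arc $\alpha$ with a single child $\beta$, put $\lambda(\alpha)=h(\alpha)-h(\beta)$. The arcs of $\mathcal S$ below $\alpha$ have total length at most $2^{h(\beta)}$. Since $\alpha$ is tight, $g_\alpha$ is at least $2^{\lambda(\alpha)-2}$ times this total.

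*Classes.* Let $\omega_0=2^{10}$ and $\omega_q=2^{\omega_{q-1}}$. Let $P\ge1$ be minimal with $\omega_P^5\ge4\nu$, so that $P=O(\log^* d)$. The *class* of an arc with a single child is the smallest $q<P$ with $\lambda(\alpha)\le\omega_q^3$, or $P$ if there is none.

For an arc of class $q\ge1$, we have $\lambda(\alpha)-2\ge\omega_{q-1}^3/2$. Hence, Lemma 3.2 has the following consequence. In any list of $h$ arcs of $\mathcal S$ from one chain, at most
$$h\log h/\omega_{q-1}^3\tag{2}$$
arcs have class $q$, are preceded only by arcs below them, and are spanned by their predecessors.

Let $w(\alpha)$ be the number of arcs in the subtree rooted at $\alpha$. An arc of class $q$ is *light* if $w(\alpha)\le\omega_q^5$, and *heavy* otherwise. All arcs of class $P$ are light.

*Light arcs.* Each leaf lies below at most $\omega_0^5$ light arcs of class $0$, so there are at most $\omega_0^5F$ such arcs.

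Now let $q\ge1$ and $1\le j\le\log\omega_q^5=5\omega_{q-1}$. The arcs with $2^{j-1}<w(\alpha)\le2^j$ form paths, and the subtrees rooted at the tops of these paths are disjoint. List such a subtree so that each arc of the path is preceded by exactly the arcs below it. By (2), over all these paths, at most $Kj/\omega_{q-1}^3$ arcs of class $q$ are not fresh in $\mathcal S$. Summing over $j$ gives at most $25K/\omega_{q-1}$. At most $F$ arcs are fresh in $\mathcal S$, so the number of light arcs is at most
$$(\omega_0^5+1)F+25K\sum_{q\ge0}1/\omega_q.\tag{3}$$

*Heavy arcs.* Fix a class $q<P$ and write $\omega=\omega_q$. We build a separate hierarchy for this class. Let $\mathcal H$ be the subforest of all arcs of $\mathcal S$ with $w(\alpha)>\omega^5$. It is closed under taking ancestors and has at most $K/\omega^5$ leaves. Delete the edges directly below its branching nodes. This splits $\mathcal H$ into at most $2K/\omega^5$ paths.

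For an offset $o\in\{0,\dots,\omega^4-1\}$, let *level* $\ell$ consist of the heights in $(o+(\ell-1)\omega^4,\,o+\ell\omega^4]$. The arcs of one path whose heights lie in one level form a *group*. A group has at most $\omega^4$ arcs.

We discard the top group of each path, which costs at most $2K/\omega$ arcs. We also do not count the lowest arc of any group. If a heavy arc of class $q$ is lowest in its group, then either it is lowest on its path, or its child lies in a lower level. For a random offset, the latter has probability at most $\omega^3/\omega^4$. Hence, for some offset, we lose at most $5K/\omega$ heavy arcs of class $q$ in total.

Consider a remaining group $G=\{\alpha_1,\dots,\alpha_h\}$ in level $\ell$, listed from the bottom. Let $D_G$ be the cell of height $o+\ell\omega^4$ containing it. Let $J_G$ be the suffix of $D_G$ that starts at the midpoint of $D(\alpha_1)$. These intervals have three properties.

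1. *$J_G$ contains $\alpha_2,\dots,\alpha_h$.* For $j\ge2$, the arc $\alpha_1$ lies in the left half of $D(\alpha_j)$, so $\alpha_j$ comes after $\alpha_1$ in the chain.

2. *The intervals $J_G$ of all chains form a laminar family.* Two suffixes of the same cell are nested. Moreover, $J_G$ is a union of cells of height $o+(\ell-1)\omega^4$, and every interval from a lower level lies within one cell of that height.

3. *The intervals of one chain are disjoint.* Suppose that $J_G$ meets $J_{G'}$, where $G'\ne G$ belongs to the same chain. We may assume $D_{G'}\subseteq D_G$. Since $G$ is not a top group, $\alpha_h$ has a parent $\alpha$ on its path, and $D_G\subsetneq D(\alpha)$. Thus $G'$ lies below $\alpha$. Each of $\alpha,\alpha_h,\dots,\alpha_2$ has exactly one child in $\mathcal H$, so $G'$ lies below $\alpha_1$. If the two levels were equal, the same argument would put $G$ below $G'$, which is impossible. Hence, $G'$ lies in a lower level. Then $D_{G'}$ is contained in the left half of $D(\alpha_1)$, which misses $J_G$, a contradiction.

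Extend the intervals $J_G$ to a hierarchy. Suppose that a group has $h'\ge1$ arcs of class $q$ other than its lowest arc. If $q\ge1$, then (2) shows that these arcs span a space of dimension at least $h'(1-4/\omega_{q-1}^2)\ge h'/2$. If $q=0$, the dimension is at least $1\ge h'/\omega_0^4$. By Observation 3.1(b), the number of heavy arcs of class $q$ is therefore at most
$$\omega_0^4F+5K/\omega_q.\tag{4}$$

Combining (1), (3) and (4), and using $30\sum_q1/\omega_q\le60/\omega_0<1/16$, we get
$$K/8-F\le(3+\omega_0^5+P\omega_0^4)F+K/16.$$
Hence, $F=\Omega(K/P)=\Omega(K/\log^* d)$. ∎

We call a trace *rich* if it has a hierarchy of value at least $c_0K/\log^* d$. This property depends on the sets $V_r$, but not on the drawn coefficients, the speeds or the offsets. Let $\delta_{\min}$ be the smallest spread of a rich trace, or $\infty$ if there is none. We write $\delta^i_{\min}$ for this quantity on machine $i$.

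**Corollary 3.4.** *We have*
$$T\le2K\sum_{i=1}^m\Big(1+\min\big\{\lfloor dn/\delta^i_{\min}\rfloor,\ d2^n\big\}\Big).$$

*Proof.* Consider an improving sequence of length $T$. Whenever a value of the makespan is attained for the first time, record each critical load together with the current solution. If there are $u$ critical loads at that moment, then at most $u$ solutions in the sequence have this makespan. Hence, there are more than $T$ records.

List the records of machine $i$ in order, as pairs consisting of a resource and row $i$ of the solution. Cut the list into segments of $K$ records, leaving fewer than $K$ over. The whole sequence makes at most $kT$ changes of entries, so at most $T/(2K)$ segments, over all machines, contain more than $2kK$ changes. Every other segment is a descending trace. If machine $i$ has $G_i$ of these, then
$$T\le mK+T/2+K\sum_iG_i.$$

Along the records of a fixed load, $p_r\cdot y$ decreases strictly within an interval of length at most $n$. Therefore, $G_i\le d2^n$, and the spreads of the $G_i$ traces sum to at most $dn$. By Lemma 3.3, each of these spreads is at least $\delta^i_{\min}$. ∎

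It remains to show that traces of small spread have small rank and small overlap. We use the following standard fact [11, Lemma A.1]. If $v_1,\dots,v_\rho$ are linearly independent integer vectors supported on $V_r$, then
$$\mathbb P\big(|p_r\cdot v_j|\le\varepsilon\text{ for all }j\big)\le(2\phi\varepsilon)^\rho.\tag{5}$$
Different chains of a resource may have the same vectors, so we cannot apply (5) to all chains at once. We therefore count traces one scale at a time, and bound each count before passing to the next scale.

**Lemma 3.5.** *Let $\varepsilon>0$ and $Q\ge2$. With probability at least $1-4\nu dQ\phi\varepsilon$, every trace of spread at most $\varepsilon$ has rank $O(kK\log N/\log Q)$.*

*Proof.* Put $\eta=2Q\phi\varepsilon$. We may assume $d\eta\le1$.

A *word of height* $h\le\nu$ is a sequence of $2^h$ letters $(\Delta,r,\ell)$, where $\Delta\in\{0,\pm1\}^n$, $r$ is a resource, and $\ell\in\{0,\dots,\nu\}$ is a *mark*. We impose one requirement. If a letter has resource $r$ and mark $\ell\le h$, then all letters with resource $r$ in its block of length $2^\ell$ must have mark $\ell$. These letters form a *closed chain*.

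The arcs of a closed chain are defined as before. The vector of an arc $(t,t')$ is $-(\Delta_{t+1}+\dots+\Delta_{t'})$, restricted to $V_r$. The word is *valid* if $|p_r\cdot v_\alpha|\le\varepsilon$ for all arcs of all closed chains. Its *weight* is
$$Q^\rho\prod_t(2n)^{-\|\Delta_t\|_1},$$
where $\rho$ is the sum of the dimensions spanned by its closed chains.

Let $Z_h$ be the total weight of the valid words of height $h$. Since
$$\sum_{\Delta\in\{0,\pm1\}^n}(2n)^{-\|\Delta\|_1}=(1+1/n)^n<3,\tag{6}$$
we have $Z_0\le\zeta_0:=3d(\nu+1)$. Define $\zeta_{h+1}=2\zeta_h^2$.

For a word of height $h+1$, let $W$ be the set of resources that have a closed chain with mark $h+1$ and positive dimension. Split $Z_{h+1}=\sum_WZ_{h+1}^W$ accordingly. Both halves of a valid word are valid, so $Z_{h+1}^\varnothing\le Z_h^2$.

Now fix $W\ne\varnothing$. No resource of $W$ has a closed chain in either half. Let $Y\le Z_h$ be the total weight of the valid words of height $h$ without closed chains of resources in $W$. Which of these words are valid depends only on the vectors $p_r$ with $r\notin W$, and we condition on those vectors.

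For a fixed pair of valid halves, suppose that the chains with mark $h+1$ have total dimension $\rho'\ge|W|$. They multiply the weight by $Q^{\rho'}$. By (5) and independence, the word is valid with probability at most $(2\phi\varepsilon)^{\rho'}$. Hence,
$$\mathbb E\big(Z_{h+1}^W\,\mathbf 1[Z_h\le\zeta_h]\big)\le\mathbb E\big(Z_{h+1}^W\,\mathbf 1[Y\le\zeta_h]\big)\le\eta^{|W|}\zeta_h^2.$$
The sum of $\eta^{|W|}$ over all $W\neq\varnothing$ is $(1+\eta)^d-1\le2d\eta$. By Markov's inequality,
$$\mathbb P\big(Z_h\le\zeta_h\text{ and }Z_{h+1}>\zeta_{h+1}\big)\le2d\eta.$$
Thus $Z_\nu\le\zeta_\nu\le(2\zeta_0)^K$ with probability at least $1-2\nu d\eta$.

Given a trace of spread at most $\varepsilon$ and rank $\rho$, mark each index with the height of the block that defines its chain. This yields a valid word of weight at least $Q^\rho(2n)^{-2kK}$. This weight is at most $Z_\nu$, which proves the lemma. ∎

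Next, we bound the overlap. The idea is that an overlap forces two adjacent parts of the trace to contain the same information about the coefficients, while the whole trace has room for only $O(kK\log N)$ bits.

**Lemma 3.6.** *Let $\varepsilon>0$ and $Q\ge2$, and let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\ge Q\phi\varepsilon$. For each outcome in $\mathcal E$, let a trace of spread at most $\varepsilon$ and a hierarchy be chosen measurably. Then the expected overlap, conditioned on $\mathcal E$, is $O(kK\log N/\log Q)$.*

*Proof.* Let $b_{rj}=\lfloor p_{rj}/\varepsilon\rfloor$. Before conditioning, the random entries of $b$ are independent, and each takes any given value with probability at most $\phi\varepsilon$. Hence, a fixed system of $\rho$ independent linear equations in these entries holds with probability at most $(\phi\varepsilon)^\rho$. For the rest of the proof, we condition on $\mathcal E$. Then
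$$\mathbb P(\text{the system holds})\le Q^{-\rho}.\tag{7}$$

Let $X_t=(t,r_t,\Delta_t,\pi_t,e_t)$. Here, $\pi_t$ is the predecessor of $t$ in its chain, and $e_t=b_{r_t}\cdot v_{(\pi_t,t)}$. Both are $0$ if there is no predecessor. Since the spread is at most $\varepsilon$, we have $|e_t|\le n+1$. By (6) and Gibbs' inequality, $\mathrm H(\Delta_t)\le\mathbb E\|\Delta_t\|_1\log(2n)+\log3$. Therefore,
$$\sum_t\mathrm H(X_t)=O(kK\log N).$$
For an interval $I$, the tuple $X_I=(X_t)_{t\in I}$ determines the arcs in $I$, their vectors $v_\alpha$, and the numbers $b_r\cdot v_\alpha$.

For each $u\in\{1,\dots,K-1\}$, exactly one node of the hierarchy is cut between $u$ and $u+1$. Let $A_u$ and $A'_u$ be the tuples $X_I$ of its left and right child. We bound $\sum_u\mathrm I(A_u;A'_u)$ from both sides.

*Upper bound.* A possible value $w$ of $X_I$ determines $I$. Put $\psi(w)=-\log\mathbb P(X_I=w)$ for this fixed $I$. For a random interval $J$, we have
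$$\mathbb E\,\psi(X_J)\le\mathrm H(X_J)\le\mathbb E\,\psi(X_J)+2\log K.$$
The first inequality holds because $\mathbb P(X_J=w)\le2^{-\psi(w)}$. The second follows from Gibbs' inequality and $\sum_w2^{-\psi(w)}\le K^2$.

For every outcome, the sum over $u$ of $\psi(A_u)+\psi(A'_u)-\psi(A_uA'_u)$ telescopes along the hierarchy, and it is at most $\sum_t\psi(X_t)$. Hence,
$$\sum_u\mathrm I(A_u;A'_u)\le\sum_t\mathrm H(X_t)+4K\log K=O(kK\log N).\tag{8}$$

*Lower bound.* Fix $u$. Each resource $r$ has at most one chain with arcs in both children. Suppose that this chain has $g$ arcs in the left child and $g'$ arcs in the right child, with spans $S$ and $S'$. We first consider only the resources with $g\ge g'\ge1$.

Let $U_u$ be the system of equations that, for each of these resources, gives the value of $b_r\cdot v$ for all $v\in S\cap S'$. Let $\dim U_u$ be the sum of the dimensions of these intersections.

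Fix a possible value $U$ of $U_u$. Conditioned on $U_u=U$, the equations read from $A'_u$ imply $U$ with probability $1$. Without this condition, they imply $U$ with probability at most $Q^{-\dim U}$, by (7), because $b$ always satisfies them. The relative entropy of the first distribution of $A'_u$ with respect to the second is therefore at least $\dim U\cdot\log Q$. Averaging over $U$ gives
$$\mathbb E(\dim U_u)\cdot\log Q\le\mathrm I(U_u;A'_u)\le\mathrm I(A_u;A'_u)+\mathrm H(U_u\mid A_u).\tag{9}$$

To bound the last term, we describe $U_u$ to a decoder who knows $A_u$. We send the number of resources considered, and then treat each of them as follows.

Let $C$ be the lexicographically first set of $\dim S\le g$ coordinates such that restriction to $C$ is injective on $S$. Extend it by a set $C'$ of at most $g'$ coordinates such that restriction to $C\cup C'$ is injective on $S+S'$. We send

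- the numbers $r$, $g'$ and $|C'|$;
- the entries of the $g'$ right arcs on $C\cup C'$;
- the entries of the $g$ left arcs on $C'$.

These are at most $3gg'$ entries from $\{0,\pm1\}$, so $5gg'+O(\log N)$ bits suffice.

The chain in question is the last chain of $r$ in the left child, so the decoder knows $S$ and $C$. It now knows all $g+g'$ vectors on $C\cup C'$, and hence all linear relations among them. For this, it does not need to know which coordinates form $C'$. The relations tell it which combinations of the left arcs lie in $S'$, and $A_u$ gives their products with $b_r$. This determines $U_u$.

Two arcs are separated into different children by at most one node, and a chain has at most $4\nu$ arcs. Hence, the products $gg'$ sum to at most $4\nu K$ over all $u$ and $r$. Moreover, each pair $(u,r)$ that we consider has its own arc joining the two children, so there are at most $K$ such pairs. Therefore,
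$$\sum_u\mathrm H(U_u\mid A_u)=O(K\log N).$$
Together with (8) and (9), this bounds the expected part of the overlap with $g\ge g'$ by $O(kK\log N/\log Q)$. The part with $g<g'$ is bounded in the same way, with left and right exchanged. ∎

Combining the two lemmas, we can bound the probability that $\delta_{\min}$ is small.

**Corollary 3.7.** *For every $\varepsilon>0$, we have $\mathbb P(\delta_{\min}\le\varepsilon)\le\varepsilon\cdot\phi\cdot N^{O(k\log^* d)}$.*

*Proof.* Let $Q=N^{c_1k\log^* d}$ for a constant $c_1\ge1$. Let $\mathcal E$ be the event that $\delta_{\min}\le\varepsilon$ and that the conclusion of Lemma 3.5 holds. On $\mathcal E$, choose the first pair, in some fixed order, of a trace of spread at most $\varepsilon$ and a hierarchy of value at least $c_0K/\log^* d$. If $\mathbb P(\mathcal E)\ge Q\phi\varepsilon$, then Lemmas 3.5 and 3.6 give
$$\frac{c_0K}{\log^* d}\le O\Big(\frac{kK\log N}{\log Q}\Big)=O\Big(\frac{K}{c_1\log^* d}\Big).$$
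This is false when $c_1$ is large enough. Hence, $\mathbb P(\mathcal E)<Q\phi\varepsilon$, and $\mathbb P(\delta_{\min}\le\varepsilon)\le(4\nu d+1)Q\phi\varepsilon$. ∎

**Theorem 3.8.** *Let every coefficient $p_{irj}$ be either zero or drawn from a density on $[-1,1]$ bounded by $\phi\ge1$, and let the coefficients of each machine be independent. Let $T$ be the length of the longest improving sequence in which every move changes at most $k$ entries of $x$. Then*
$$\mathbb E(T)\le m\cdot\phi\cdot(2nd)^{O(k\log^* d)}.$$

*Proof.* By Corollaries 3.4 and 3.7,
$$\mathbb E(T)\le2K\sum_{i=1}^m\Big(1+\sum_{u=1}^{d2^n}\mathbb P\big(\delta^i_{\min}\le dn/u\big)\Big)\le2Km\Big(1+dn\cdot\phi\cdot N^{O(k\log^* d)}\sum_{u=1}^{d2^n}\frac1u\Big).$$
The last sum is $O(n+\log d)$, and $K<8d$. ∎

## 4 A Lower Bound for Shared Coefficients

In *scheduling over scenarios* [12], each job has a single processing time, and each scenario is a subset of the jobs. The goal is to minimize the largest load that any scenario puts on any machine. In our notation, $p_{irj}=p_j$ if job $j$ belongs to scenario $r$, and $p_{irj}=0$ otherwise. With perturbed processing times, this satisfies all assumptions of Theorem 3.8 except independence within a machine.

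If each job belongs to a bounded number of scenarios, we can regard every load as a separate machine with $d=1$. For constant $k$, Theorem 3.8 then gives a polynomial bound. We show that no such bound holds in general.

We use a theorem of Lueker [15]. For $0<\xi\le1/2$, take $M=O(\log(1/\xi))$ independent uniform numbers from $[-1,1]$, with a sufficiently large hidden constant. Then, with probability at least $1-\xi$, every $z\in[-1/2,1/2]$ is within $\xi$ of a subset sum.

Call a set of $M$ jobs with processing times uniform on $[0,1]$ a *bank*, and write $p(A)$ for the total processing time of a set $A$. Give the jobs of a bank random signs, and let $A_0$ be the set with negative signs. Then, with probability at least $1-\xi$, for every $z\in[-1/2,1/2]$ the bank has a subset $A$ with
$$|p(A)-p(A_0)-z|\le\xi.\tag{10}$$

**Theorem 4.1.** *For infinitely many $n$, there is an instance of scheduling over scenarios with two identical machines, $n$ jobs, at most $n$ scenarios, and independent processing times with densities $[0,1]\to[0,8]$, such that with probability $1-o(1)$ some initial schedule admits a sequence of $2^{\Omega(n^{1/4})}$ improving 3-swaps.*

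*Proof.* Let $\kappa$ be a large integer, $\eta=4^{-\kappa}$ and $\xi=9^{-\kappa}$, so that $M=O(\kappa)$. There is a scenario $0$, and a scenario $(b,u)$ for all $0\le b<\kappa$ and $1\le u<\kappa M$.

Each scenario has its own bank, its own *token* job and its own $2M+4$ *filler* jobs. All scenarios share $\kappa$ *counter banks*, which are scaled by $1/8$, and $O(\kappa M)$ *ballast* jobs. Tokens, fillers and ballast jobs are uniform on $[1/2,1]$. The ballast stays on machine 1 and outweighs all other jobs of any scenario together, so machine 2 is never critical. We have $n=O(\kappa^4)$, and with probability $1-o(1)$ all banks satisfy (10) before scaling.

*The counter.* For counter bank $b\in\{0,\dots,\kappa-1\}$, choose two subsets to represent the digits $0$ and $1$ on machine 1, the second heavier by $3^b\eta\pm\xi$. The counter banks then represent a binary number. Decreasing this number by one, when its lowest nonzero digit is in position $b$, moves a fixed set of $\ell_b\le\kappa M$ jobs. It lowers the load of the counter on machine 1 by
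$$\gamma_b=(3^b+1)\eta/2\pm\kappa\xi\in[\eta/2,\,1/8].$$

We order these jobs so that the change $Y_{b,u}$ in this load after $u$ of them have moved always lies in $[-1/8,1/8]$. As long as jobs of both directions remain, we move one to machine 2 if the current change is nonnegative, and one to machine 1 otherwise. Afterwards, the change moves monotonically to $-\gamma_b$.

*The scenarios.* Using a prefix of its fillers and a subset of its own bank, a scenario can place any load in $[M,M+2]$ on machine 1, up to an error of $\xi$. We fix this load so that, together with the scenario's token, it equals
$$M+2-Y_{b,u}-u\gamma_b/\ell_b\pm\xi$$
for a scenario $(b,u)$ with $u<\ell_b$, and $M+2\pm\xi$ for every other scenario.

*The moves.* We start with the counter at $2^\kappa-1$, and with the token of scenario $0$ as the only token on machine 1. The $u$th move of a decrement moves the $u$th counter job. It also exchanges the token on machine 1 for that of scenario $(b,u)$, or for that of scenario $0$ if $u=\ell_b$. At most three jobs move, so this is a 3-swap.

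Let $Z$ be $M+2$ plus the load of the ballast and of the counter on machine 1 at the start of the decrement. After $u$ moves, where $0\le u\le\ell_b$, the scenario whose token is on machine 1 has load $Z-u\gamma_b/\ell_b\pm\xi$. This is at least $Z-1/8-\xi$. Every other scenario lacks its token, so its load is at most $Z+1/8+1/8-1/2+\xi$. Hence, the former scenario is critical.

Since $\gamma_b/\ell_b\ge\eta/(2\kappa M)>2\xi$, every move lowers the makespan. Counting down to zero takes at least $2^\kappa-1$ moves. ∎
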